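\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\Rl}{\underline{R}}
\newcommand{\Ru}{\overline{R}}
\DeclareMathOperator*{\argmax}{arg\,max}
\allowdisplaybreaks

\title{Exact Error Exponents for Best Arm Identification\\ with Contextual Information at Every Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
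\maketitle

\begin{abstract}
We study fixed-budget best arm identification with a continuous context, where the best arm has the largest mean marginalized over contexts. Kato, Imaizumi, Ishihara and Kitagawa (2022) estimate a variance-based target allocation during the experiment and evaluate the error exponent to leading order as the gaps vanish. We determine how far this can be improved when the conditional outcome laws lie in an exponential family with a compact convex parameter set. For any number of arms and any continuous positive rule that maps the conditional laws at a context to an allocation, we find the exact best exponent of consistent strategies that follow the rule. One strategy attains it at every model and every gap. With two arms, no strategy having the small-gap guarantee of Kato et al.\ beats ours at any model. Contexts are essential: without them the corresponding lower bound can be unattainable. The exact exponent has two consequences. Under a skewness condition, estimating the Neyman allocation is strictly better than using its true value, by an explicit term of fourth order in the gap. For Bernoulli outcomes with means in $[\epsilon,1-\epsilon]$, small-gap optimality limits the exponent at each fixed model to order $\sqrt\epsilon$, even when the context is irrelevant.
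\end{abstract}

\section{Introduction}
This paper concerns adaptive experiments whose purpose is to select one treatment arm for a whole population. In each of $T$ rounds, an experimenter sees a context, draws one of $K$ arms, and observes its outcome. At the end, the experimenter recommends an arm. In best arm identification (BAI) with a fixed budget, performance is measured by the \emph{error exponent}, the exponential rate at which the probability of misidentification decays in $T$.

\citet{Kato2022} propose the RS-AIPW strategy for this problem. It estimates conditional variances and samples from a target allocation computed from them. For a gap $\Delta$ and a semiparametric variance $V$, their guarantee on the exponent has the form $\Delta^2/(2V)-O(\Delta^3)$. They take $\Delta\to0$ so that the error in the estimated allocation can be neglected. Their analysis does not say what this error does at a fixed gap, or how much better another strategy with the same guarantee could be.

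The natural benchmark comes from a change of measure \citep{Kaufmann2016}. The exponent at a model $P$ is at most the information against $P$ that the strategy collects under any model $Q$ with a different best arm. This information is weighted by the allocation used \emph{under $Q$}. The bound is tight for constant allocations in one-parameter families \citep{Glynn2004,Degenne2023}. For allocations that depend on the unknown model, \citet{Li2026} show that it decides whether a positive exponent is possible. Attaining its value is harder. It seems to require knowing the final empirical distribution before sampling starts \citep{Komiyama2022}.

We show that a continuous context removes this obstacle. An adaptive strategy can be misled by data that imitate one model for part of the experiment and another model for the rest. We construct a strategy for which each such period has the same cost per round as in the change-of-measure bound. With a continuous context, a mixture of models over time can be reproduced by a single model that mixes them over contexts. The lower bound already accounts for that model, so the two bounds meet.

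Our results are as follows.
\begin{enumerate}
\item For every $K$ and every target rule $w$, the best exponent of consistent strategies following $w$ is an explicit quantity $\Gamma_w(P)$. A single strategy attains it at all $P$ (Theorems~\ref{thm:lower} and~\ref{thm:upper}).
\item For $K=2$, every strategy with the guarantee of \citet{Kato2022} has exponent at most $\Gamma_{w^*}(P)$ at every $P$, where $w^*$ is the Neyman rule (Theorem~\ref{thm:lower2}). Thus this class has a uniformly best member.
\item Estimating the Neyman allocation \emph{gains} an explicit multiple of $\Delta^4$ over using its true value. To this order, the gain is three quarters of the distance to the best static allocation (Theorem~\ref{thm:quartic}).
\item A lower bound on the conditional variances cannot be dispensed with. No strategy is small-gap optimal over all contextual Bernoulli models, and we find the sharp dependence of the exponent on the bound (Theorem~\ref{thm:floor}).
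\end{enumerate}
The regression functions only need to be continuous. Our outcome model includes the Gaussian and Bernoulli examples of \citet{Kato2022}, but it is narrower than their sub-exponential class. For $K\ge3$, optimality is among strategies that follow the given rule.

\paragraph{Organization.} Section~\ref{sec:setting} sets up the problem, and Section~\ref{sec:lower} states the lower bounds. Section~\ref{sec:strategy} defines our strategy, whose optimality is proved in Section~\ref{sec:upper}. Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:discussion} gives the two consequences. The remaining proofs are in the appendices.

\section{Problem Setting}\label{sec:setting}
Contexts lie in $\X=[0,1]^d$ with $d\ge1$, and arms lie in $[K]=\{1,\dots,K\}$.

\begin{assumption}
Conditional outcome laws have densities $f_u(y)=\exp(\langle u,s(y)\rangle-\Lambda(u))$, $u\in\Theta\subset\mathbb{R}^k$, with respect to a fixed $\sigma$-finite measure on $\mathbb{R}$. The family is minimal, and the first coordinate of $s(y)$ is $y$. The known set $\Theta$ is compact and convex, has nonempty interior, and lies in the interior of $\{\Lambda<\infty\}$.
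\end{assumption}

\begin{example}
Gaussian laws with unknown mean in $[-C_\mu,C_\mu]$ and unknown variance in $[1/C_{\sigma^2},C_{\sigma^2}]$ satisfy the assumption, with $s(y)=(y,y^2)$ and $\Theta$ a trapezoid. So do Bernoulli laws with mean in $[\epsilon,1-\epsilon]$.
\end{example}

A \emph{model} is a pair $P=(\zeta,p)$, where $\zeta$ is a continuous positive density on $\X$ and $p=(p^1,\dots,p^K):\X\to\Theta^K$ is continuous. Both are unknown. Let $\mathcal P$ be the set of models. A model is \emph{interior} if $p$ takes values in the interior of $\Theta^K$.

The vectors $(X_t,Y^1_t,\dots,Y^K_t)$ are i.i.d., with $X_t\sim\zeta$ and $Y_t^a\sim f_{p^a(X_t)}$ given $X_t$. For each budget $T$, a strategy chooses $A_t$ from the past and $X_t$, observes $Y_t=Y_t^{A_t}$, and finally recommends $\widehat a_T$. It may randomize. Let $\mu^a(P)=\E_P[Y_t^a]$. When the maximizer $a^*(P)$ of $\mu^a(P)$ is unique, we define
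\[
\Rl(P)=\liminf_{T\to\infty}-\frac1T\log\PP_P(\widehat a_T\ne a^*(P)),\qquad
\Ru(P)=\limsup_{T\to\infty}-\frac1T\log\PP_P(\widehat a_T\ne a^*(P)).
\]
A strategy is \emph{consistent} if its error probability tends to zero at every such $P$.

\paragraph{Notation.} Let $m=\nabla\Lambda$, and let $\mu(u)$, $\sigma(u)$ and $\gamma(u)$ be the mean, standard deviation and skewness of $f_u$. Let
\[
D(u,u')=\KL(f_u\|f_{u'})=\langle u-u',m(u)\rangle-\Lambda(u)+\Lambda(u').
\]
These functions are smooth on a compact convex neighborhood of $\Theta$. There, $\sigma$ is bounded away from zero and $C^{-1}|u-u'|^2\le D(u,u')\le C|u-u'|^2$. The constant $C$ may change from line to line. Unless stated otherwise, it depends only on the family, $\Theta$, $K$ and $d$. With $\be$ the first coordinate vector, we have $\frac{d}{dt}\mu(u+t\be)=\sigma^2(u+t\be)$ and
\begin{equation}\label{eq:tilt}
D(u,u')-t\mu(u)=D(u,u'+t\be)-\{\Lambda(u'+t\be)-\Lambda(u')\}.
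\end{equation}
When the model is clear, $\sigma_a$ and $\gamma_a$ denote $\sigma(p^a(X))$ and $\gamma(p^a(X))$.

\section{Lower Bounds}\label{sec:lower}
Lower bounds on the probability of misidentification are upper bounds on the exponent. We give one for strategies specified by their allocation and one for strategies specified by their performance.

\subsection{Lower Bounds for Strategies that Follow a Target Rule}
\begin{definition}[Target rule]
A target rule is a continuous function $w(a|x,u)>0$ of $(x,u)\in\X\times\Theta^K$ with $\sum_a w(a|x,u)=1$. A strategy \emph{follows} $w$ if, for every $P=(\zeta,p)\in\mathcal P$, every $a$, and every continuous $\varphi:\X\to\mathbb{R}$,
\[
\frac1T\sum_{t=1}^T\E_P\big[\varphi(X_t)\one[A_t=a]\big]\longrightarrow\int\varphi(x)\,w(a|x,p(x))\,\zeta(x)\,dx .
\]
\end{definition}
The target allocation of \citet{Kato2022} is the rule
\[
w^*(a|u)=\frac{\sigma(u^a)}{\sigma(u^1)+\sigma(u^2)}\quad(K=2),\qquad
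w^*(a|u)=\frac{\sigma^2(u^a)}{\sum_b\sigma^2(u^b)}\quad(K\ge3).
\]
Rules that do not depend on $u$ are static allocations.

Fix $w$ and a model $P=(\zeta,p)$ with unique best arm $a^*$. For $Q=(\xi,q)$, define
\[
c_P(x,u)=\sum_a w(a|x,u)D(u^a,p^a(x)),\qquad
I_w(Q,P)=\KL(\xi\|\zeta)+\int c_P(x,q(x))\,\xi(x)\,dx .
\]
The weights in $c_P$ are evaluated at the alternative $u$. For $b\ne a^*$, put $\delta_b(u)=\mu(u^{a^*})-\mu(u^b)$ and
\begin{gather}
h_b(x,\lambda)=\min_{u\in\Theta^K}\{c_P(x,u)+\lambda\delta_b(u)\},\qquad
G_b(\lambda)=-\log\E_P\big[e^{-h_b(X,\lambda)}\big],\notag\\
\Gamma_w(P)=\min_{b\ne a^*}\ \sup_{\lambda\ge0}G_b(\lambda).\label{eq:gamma}
\end{gather}

\begin{lemma}[No duality gap]\label{lem:dual}
For each $b\neq a^*$,
\[
\sup_{\lambda\ge0}G_b(\lambda)=\inf\{I_w(Q,P):Q\in\mathcal P,\ \mu^b(Q)\ge\mu^{a^*}(Q)\}.
\]
The infimum is unchanged if $Q$ is required to be interior with $\mu^b(Q)=\mu^{a^*}(Q)$. The function $G_b$ is concave, and $G_b(0)=0$.
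\end{lemma}

\begin{theorem}[Lower bound for a target rule]\label{thm:lower}
Every consistent strategy that follows $w$ satisfies $\Ru(P)\le\Gamma_w(P)$ at every $P\in\mathcal P$ with a unique best arm.
\end{theorem}
The proofs are in Appendices~\ref{app:dual} and~\ref{app:lower}.

\subsection{Lower Bounds for Small-Gap Optimal Strategies}
Let $K=2$ and $\tau(x)=\mu(p^1(x))-\mu(p^2(x))$. Define
\[
\Delta(P)=|\E_P[\tau(X)]|,\qquad V(P)=\E_P[(\sigma_1+\sigma_2)^2]+\mathrm{Var}_P(\tau(X)).
\]
Here $V$ is the variance bound of \citet{Hahn1998} under the Neyman allocation. The guarantee in Theorem~5.3 of \citet{Kato2022} reads $\Rl\ge\Delta^2/(2V)-O(\Delta^3)$, for a strategy that does not know $\zeta$. We ask only for its leading term.

\begin{definition}[Small-gap optimal strategy]
A two-armed strategy is small-gap optimal if
\[
\liminf_{n\to\infty}\frac{2V(P_n)\,\Rl(P_n)}{\Delta(P_n)^2}\ge1
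\]
whenever $\Delta(P_n)>0$ and $P_n=(\zeta_n,p_n)$ converges uniformly to an interior model with zero gap.
\end{definition}

\begin{theorem}[Lower bound under small-gap optimality]\label{thm:lower2}
Let $K=2$. Every small-gap optimal strategy satisfies $\Ru(P)\le\Gamma_{w^*}(P)$ at every $P\in\mathcal P$ with $\Delta(P)>0$.
\end{theorem}
The theorem does not assume that the allocation converges. Its proof is in Appendix~\ref{app:lower}.

\subsection{The Role of Contextual Information}
The function $c_P(x,\cdot)$ need not be convex, because the weights vary with $u$. Lemma~\ref{lem:dual} holds because the context distribution has no atoms. Without contexts, the change-of-measure bound can be unattainable even for $w^*$.

\begin{proposition}\label{prop:nocontext}
Consider two Bernoulli arms without contexts, with means $p\in[\epsilon,1-\epsilon]^2$. For $p^1\ne p^2$, let $\widetilde\Gamma(p)$ be the minimum of $\sum_a w^*(a|u)D(u^a,p^a)$ over $u\in[\epsilon,1-\epsilon]^2$ with $(u^1-u^2)(p^1-p^2)\le0$, where laws are indexed by their means. For all small $\epsilon$, no strategy following $w^*$ has $\Rl(p)\ge\widetilde\Gamma(p)$ for all such $p$.
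\end{proposition}
The proof is in Appendix~\ref{app:nocontext}.

\section{Proposed Strategy: the SM-AF Strategy}\label{sec:strategy}
Given a target rule $w$, our strategy samples by tracking $w$ at forecasts with a short memory (SM). It recommends an arm using the averaged forecasts (AF).

\subsection{Sampling Rule with Short-Memory Forecasts}
Partition $\X$ into $M=\lceil T^{1/(4d)}\rceil^d\le2^dT^{1/4}$ congruent cubes, called cells. Each cell stores a forecast in $\Theta^K$, initially arbitrary, and a deficit vector in $\mathbb{R}^K$, initially zero. Let $U_t$ and $Z_t$ be the values stored in the cell of $X_t$ at the start of round $t$. With ties broken by a fixed order, we draw
\begin{equation}\label{eq:sample}
A_t=\argmax_{a}\{Z_t^a+w(a|X_t,U_t)\}.
\end{equation}
After observing $Y_t$, we form the residual $r_t=s(Y_t)-m(U_t^{A_t})$ and its truncation $g_t=r_t\one[|r_t|\le T^{1/8}]$. In that cell only, we update
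\begin{equation}\label{eq:update}
Z^a\leftarrow Z_t^a+w(a|X_t,U_t)-\one[A_t=a]\quad(a\in[K]),\qquad
U^{A_t}\leftarrow\Pi_\Theta\big(U_t^{A_t}+T^{-1/2}g_t\big),
\end{equation}
where $\Pi_\Theta$ is the Euclidean projection.

\subsection{Recommendation Rule with Averaged Forecasts}
After round $T$, we recommend
\begin{equation}\label{eq:recommend}
\widehat a_T=\argmax_a\ \frac1T\sum_{t=1}^T\mu(U_t^a).
\end{equation}

\begin{algorithm}[h]
\caption{SM-AF strategy for a target rule $w$}
\begin{algorithmic}
\STATE In every cell, set the forecast to a point of $\Theta^K$ and the deficit to zero.
\FOR{$t=1$ to $T$}
\STATE Observe $X_t$ and read $(U_t,Z_t)$ from its cell.
\STATE Draw $A_t$ by \eqref{eq:sample}, observe $Y_t$, and update the cell by \eqref{eq:update}.
\ENDFOR
\STATE Recommend $\widehat a_T$ by \eqref{eq:recommend}.
\end{algorithmic}
\end{algorithm}

\begin{remark}[The reason for a short memory]
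A running sample mean carries early errors into later rounds. A forecast with a constant step size stays near a wrong value $u$ only while the data keep supporting $u$. During that time, the arms are drawn in the proportions $w(\cdot|x,u)$. This suggests a cost of $c_P(x,u)$ per round, which Lemma~\ref{lem:path} makes precise.
\end{remark}

\section{Asymptotic Optimality of the SM-AF Strategy}\label{sec:upper}
\subsection{Asymptotic Optimality}
Let $\omega_T$ be the largest oscillation of $p$ within a cell, and put $\rho_T=T^{-1/4}+\omega_T$. By uniform continuity, $\rho_T\to0$.

\begin{theorem}[Upper bound of the SM-AF strategy]\label{thm:upper}
For every target rule $w$, every $P\in\mathcal P$ with a unique best arm, and all large $T$,
\begin{equation}\label{eq:upper}
\PP_P(\widehat a_T\ne a^*(P))\le(K-1)\exp\big(-T\,\Gamma_w(P)+CT\rho_T\big).
\end{equation}
The strategy is consistent and follows $w$. If $K=2$ and $w=w^*$, it is small-gap optimal.
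\end{theorem}

Combining this with Theorems~\ref{thm:lower} and~\ref{thm:lower2} gives our main conclusion.

\begin{corollary}\label{cor:main}
At every model with a unique best arm, the SM-AF strategy has $\Rl(P)=\Ru(P)=\Gamma_w(P)$. No consistent strategy following $w$ has a larger exponent at any model. When $K=2$ and $w=w^*$, neither does any small-gap optimal strategy.
\end{corollary}

\subsection{Proof of the Upper Bound}
\subsubsection*{Step 1: The cost of a path of forecasts}
\begin{lemma}\label{lem:path}
For every $P\in\mathcal P$ and all large $T$,
\[
\E_P\Big[\exp\Big(\sum_{t=1}^Tc_P(X_t,U_t)\Big)\,\Big|\,X_1,\dots,X_T\Big]\le e^{CT\rho_T}.
\]
\end{lemma}
\begin{proof}
Condition on all contexts. Let $\bar p_t$ be the value of $p$ at the center of the cell of $X_t$, and put
\[
D_t^a=D(U_t^a,\bar p_t^a),\qquad \ell_t=\langle U_t^{A_t}-\bar p_t^{A_t},g_t\rangle+D_t^{A_t}.
\]
We bound an exponential moment of $\sum_t\ell_t$, and then compare this sum with the cost on every data sequence.

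\emph{(a) Likelihood ratio.} Write $u=U_t^{A_t}$, $\bar p=\bar p_t^{A_t}$ and $p'=p^{A_t}(X_t)$. Given the past, $Y_t\sim f_{p'}$. If $|r_t|\le T^{1/8}$, then $e^{\ell_t}=f_u(Y_t)/f_{\bar p}(Y_t)$. Otherwise $e^{\ell_t}=e^{D(u,\bar p)}\le C$. The second case has conditional probability at most $CT^{-1/4}$, since $r_t$ has a bounded second moment. Also $|p'-\bar p|\le\omega_T$, so for large $T$ the point $u+p'-\bar p$ lies in the neighborhood of $\Theta$ on which $\Lambda$ is Lipschitz. Hence
\[
\E[e^{\ell_t}\mid\text{past}]\le e^{\Lambda(u+p'-\bar p)-\Lambda(u)-\Lambda(p')+\Lambda(\bar p)}+CT^{-1/4}\le e^{C\rho_T}.
\]
The right side is deterministic, so iteration gives
\begin{equation}\label{eq:a}
\E\Big[\exp\Big(\sum_t\ell_t\Big)\Big]\le e^{CT\rho_T}.
\end{equation}

\emph{(b) Gradient steps.} Let $\eta=T^{-1/2}$ and $u^+=\Pi_\Theta(u+\eta g_t)$. Since $|u^+-\bar p|\le|u+\eta g_t-\bar p|$,
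\[
\langle\bar p-u,g_t\rangle\le\frac{|u-\bar p|^2-|u^+-\bar p|^2}{2\eta}+\frac\eta2|g_t|^2 .
\]
The first term telescopes within each pair of a cell and an arm. Therefore
\begin{equation}\label{eq:b}
\sum_t(D_t^{A_t}-\ell_t)\le\frac{KM\operatorname{diam}(\Theta)^2}{2\eta}+\frac{\eta T\cdot T^{1/4}}2\le CT^{3/4}.
\end{equation}

\emph{(c) Tracking.} The deficits in a cell sum to zero, so the maximum in \eqref{eq:sample} is positive. By induction every deficit exceeds $-1$, and hence all deficits have absolute value at most $K$. Fix a cell and an arm $a$. The numbers $w(a|X_t,U_t)-\one[A_t=a]$ are the increments of its deficit. The numbers $D_t^a$ are bounded and change by at most $C\eta T^{1/8}$ between consecutive visits. Summing by parts, and then summing over cells and arms, gives
\begin{equation}\label{eq:c}
\sum_t\sum_a\big(w(a|X_t,U_t)-\one[A_t=a]\big)D_t^a\le C(M+T\eta T^{1/8})\le CT^{3/4}.
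\end{equation}

Finally, $|D(U_t^a,p^a(X_t))-D_t^a|\le C\omega_T$. Thus \eqref{eq:b} and \eqref{eq:c} give $\sum_tc_P(X_t,U_t)\le\sum_t\ell_t+CT\rho_T$ on every data sequence. Now apply \eqref{eq:a}.
\end{proof}

\subsubsection*{Step 2: The probability of misidentification}
An error implies the event $\mathcal E_b=\{\sum_t\delta_b(U_t)\le0\}$ for some $b\ne a^*$. On $\mathcal E_b$, for every $\lambda\ge0$,
\[
\sum_tc_P(X_t,U_t)\ge\sum_t\{c_P(X_t,U_t)+\lambda\delta_b(U_t)\}\ge\sum_th_b(X_t,\lambda).
\]
By Lemma~\ref{lem:path} and Markov's inequality,
\[
\PP_P(\mathcal E_b\mid X_1,\dots,X_T)\le\exp\Big(CT\rho_T-\sum_th_b(X_t,\lambda)\Big).
\]
The contexts are i.i.d., so $\PP_P(\mathcal E_b)\le\exp(CT\rho_T-TG_b(\lambda))$. Optimizing over $\lambda$ and summing over $b$ proves \eqref{eq:upper}.

\subsubsection*{Step 3: Consistency and the limiting allocation}
In Steps 3 and 4, $C$ may also depend on $w$. Since $w$ is bounded away from zero,
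\begin{equation}\label{eq:coercive}
c_P(x,u)\ge C^{-1}|u-p(x)|^2 .
\end{equation}
The function $\delta_b$ is Lipschitz. Comparison with $u=p(x)$ therefore shows that, for $\lambda\ge0$, every minimizer $\widehat u$ in the definition of $h_b(x,\lambda)$ satisfies
\begin{equation}\label{eq:near}
|\widehat u-p(x)|\le C\lambda .
\end{equation}
Hence $h_b(x,\lambda)\ge\lambda\delta_b(p(x))-C\lambda^2$. With $\Delta_b=\mu^{a^*}(P)-\mu^b(P)>0$, we obtain $G_b(\lambda)\ge\lambda\Delta_b-C\lambda^2>0$ for small $\lambda>0$. Thus $\Gamma_w(P)>0$, and the strategy is consistent.

Lemma~\ref{lem:path}, Jensen's inequality and \eqref{eq:coercive} give $T^{-1}\sum_t\E_P|U_t-p(X_t)|^2\to0$. By uniform continuity of $w$,
\[
\frac1T\sum_t\E_P\big|w(a|X_t,U_t)-w(a|X_t,p(X_t))\big|\to0 .
\]
For continuous $\varphi$, replace $\varphi(X_t)$ by its value at the center of the cell. The bound on the deficits then gives, uniformly over data sequences,
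\[
\Big|\sum_t\varphi(X_t)\big(w(a|X_t,U_t)-\one[A_t=a]\big)\Big|\le KM\|\varphi\|_\infty+o(T)=o(T).
\]
The last two displays show that the strategy follows $w$.

\subsubsection*{Step 4: The small-gap guarantee}
Let $K=2$ and $w=w^*$, and suppose that arm 1 is best. Put $v=w^*(1|\widehat u)$. Apply \eqref{eq:tilt} to arm 1 with $t=-\lambda/v$ and to arm 2 with $t=\lambda/(1-v)$, and drop the nonnegative divergences. For small $\lambda$, Taylor expansion of $\Lambda$ gives
\[
h_2(x,\lambda)\ge\lambda\tau(x)-\frac{\lambda^2}2\Big(\frac{\sigma_1^2}v+\frac{\sigma_2^2}{1-v}\Big)-C\lambda^3
\ge\lambda\tau(x)-\frac{\lambda^2}2(\sigma_1+\sigma_2)^2-C\lambda^3 .
\]
The second inequality uses \eqref{eq:near} and the Lipschitz continuity of $w^*$. It follows that $G_2(\lambda)\ge\lambda\Delta-\lambda^2V/2-C\lambda^3$, uniformly in $P$. Since $V$ is bounded away from zero, the choice $\lambda=\Delta/V$ yields $\Gamma_{w^*}(P)\ge\Delta^2/(2V)-C\Delta^3$ for all small $\Delta$. This completes the proof of Theorem~\ref{thm:upper}. \qed

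\section{Related Work}\label{sec:related}
\subsection{Literature on Fixed-Budget BAI}
The problem, the rule $w^*$ and the small-gap guarantee come from \citet{Kato2022}. Our proofs do not rely on their theorems. \citet{Kato2023} studies the same regime for two Gaussian arms without contexts.

The closest work on prescribed allocations is \citet{Li2026}. Without contexts, they prove the analogue of Theorem~\ref{thm:lower} and show that tracking forces a zero exponent exactly when this bound vanishes. They also show that tracking the rate-optimal allocation gives a zero exponent for Gaussian arms with unrestricted variances. Their targets may depend on the whole model. Ours depend on the conditional laws at the current context, and for these we determine the value of the exponent.

\citet{Komiyama2022} introduce a benchmark in which the allocation may depend on the final empirical distribution. They ask whether its minimax value is attainable, and attain a refined benchmark that allows the empirical distribution to change over time. Proposition~\ref{prop:nocontext} uses their idea of a time-varying alternative. \citet{WangTzeng2023} give general large deviation upper bounds for adaptive sampling.

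\citet{Qin2022} asks for classes of strategies with a uniformly best member. Classes containing all static allocations have none for two Bernoulli arms \citep{Degenne2023}, or for three or more arms in regular one-parameter families \citep{Goldberger2026}. Our classes do not contain all static allocations. \citet{WangAriu2024} show that uniform sampling is uniformly best among consistent and stable strategies for two Bernoulli arms without contexts. As in their argument, our proof of Theorem~\ref{thm:lower2} uses a performance guarantee to determine the allocation near a tie. Here the resulting allocation is unknown, so it cannot be implemented by a static strategy.

\subsection{Sources of the Techniques}
Inequality \eqref{eq:b} is the regret bound for online gradient descent \citep{Zinkevich2003}. \citet{Rakhlin2017} develop the passage from pathwise regret bounds to tail bounds. Rule \eqref{eq:sample} is cumulative tracking \citep{Garivier2016}, and \eqref{eq:recommend} is a form of iterate averaging \citep{Polyak1992}. The use of an atomless measure to convexify an optimization problem is classical \citep{Dvoretzky1951,Aumann1965}.

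\section{Discussion}\label{sec:discussion}
Throughout this section, $K=2$.

\subsection{The Effect of Estimating the Allocation}
\citet{Kato2022} regard estimation of the allocation as a source of loss that becomes negligible for small gaps. We can now compute its effect. For continuous $v:\X\to(0,1)$, let $\Gamma_v$ be \eqref{eq:gamma} for the static rule $w(1|x,u)=v(x)$. By Corollary~\ref{cor:main}, this is the best exponent of consistent strategies with that allocation. Let $\Gamma^{\mathrm{true}}(P)$ be $\Gamma_v(P)$ at the true Neyman allocation $v(x)=w^*(1|p(x))$, and let $\Gamma^{\mathrm{oracle}}(P)=\sup_v\Gamma_v(P)$.

\begin{theorem}\label{thm:quartic}
Let $B=\E_P[\sigma_1\sigma_2(\sigma_1+\sigma_2)^2(\gamma_1+\gamma_2)^2]$. As $\Delta\to0$, uniformly over models whose function $p$ takes values in a fixed compact subset of the interior of $\Theta^2$,
\[
\Gamma_{w^*}=\Gamma^{\mathrm{true}}+\frac{B\Delta^4}{24V^4}+O(\Delta^{9/2}),\qquad
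\Gamma^{\mathrm{oracle}}=\Gamma^{\mathrm{true}}+\frac{B\Delta^4}{18V^4}+O(\Delta^{9/2}).
\]
\end{theorem}
The proof is in Appendix~\ref{app:quartic}. Estimation thus has no cost of cubic order, and it helps at fourth order when $B>0$. The reason is that data leading to an error have shifted means. Under skewness their variances shift too, and the estimated allocation responds to this shift. The theorem also gives a sharp limit: every small-gap optimal strategy falls short of the oracle by at least $B\Delta^4/(72V^4)-O(\Delta^{9/2})$.

\subsection{The Role of the Variance Bound}
\citet{Kato2022} treat their bound on the conditional variances as a technical constant that may be loosened freely. It does not appear in the leading term, but it controls the exponent at a fixed gap.

\begin{theorem}\label{thm:floor}
Fix a Bernoulli model $P$ with continuous conditional means $\pi_1,\pi_2:\X\to(0,1)$ and unique best arm $1$. Let $\Gamma^\epsilon(P)$ denote $\Gamma_{w^*}(P)$ when $\Theta$ corresponds to means in $[\epsilon,1-\epsilon]$. Put
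\[
L_1=\frac{-\log(1-\pi_1)}{\sqrt{\pi_2(1-\pi_2)}},\qquad L_2=\frac{-\log\pi_2}{\sqrt{\pi_1(1-\pi_1)}} .
\]
Then
\[
\lim_{\epsilon\to0}\frac{\Gamma^\epsilon(P)}{\sqrt\epsilon}
=\max_{z\ge0}\ \E_P\big[\min\{z(\pi_1-\pi_2),\ L_1-z\pi_2,\ L_2-z(1-\pi_1)\}\big]\in(0,\infty).
\]
If $\pi_1$ and $\pi_2$ are constant, the limit is $(\pi_1-\pi_2)\min\{L_1/\pi_1,\ L_2/(1-\pi_2)\}$. No single strategy is small-gap optimal for every $\epsilon$.
\end{theorem}
The proof is in Appendix~\ref{app:floor}. The mechanism is an alternative with a nearly degenerate arm, as in \citet{Li2026}. Here the arm need only be nearly degenerate on part of the context space, which is compatible with a tie in the marginal means.

For comparison, alternating between the arms and ignoring the context gives the exponent
\[
-\log\Big(\sqrt{\mu^1\mu^2}+\sqrt{(1-\mu^1)(1-\mu^2)}\Big)>0,
\]
where $\mu^a=\mu^a(P)$ \citep{Glynn2004}. This does not depend on $\epsilon$. Hence, at each fixed $P$ and for small enough $\epsilon$, the plain A/B test beats every strategy that secures the small-gap efficiency gain from contexts.

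\section{Conclusion}
With a continuous context, the change-of-measure bound for a target rule is attainable at every gap and for any number of arms. For two arms, this identifies the best exponent compatible with the guarantee of \citet{Kato2022}. We have not treated outcome classes defined only by moment or tail conditions, a known context distribution, or rules that depend on the marginal gaps.

\appendix

\section{Preliminaries for the Proofs}
The first fact follows from the chain rule and the data processing inequality, as in Lemma~1 of \citet{Kaufmann2016}. Its left side is the KL divergence between the laws of the two experiments.

\begin{proposition}[Change of measure]\label{prop:com}
For any strategy, any models $P=(\zeta,p)$ and $Q=(\xi,q)$, and any event $\mathcal E$ determined by the experiment,
\[
T\,\KL(\xi\|\zeta)+\sum_{t=1}^T\E_Q\big[D(q^{A_t}(X_t),p^{A_t}(X_t))\big]\ge\PP_Q(\mathcal E)\log\frac1{\PP_P(\mathcal E)}-\log2 .
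\]
\end{proposition}

\begin{proposition}[Lyapunov's convexity theorem; see \citealp{Dvoretzky1951}]\label{prop:lyap}
For integrable $F:\X\to\mathbb{R}^n$ and Borel $\beta:\X\to[0,1]$, there is a Borel set $\mathcal B$ with $\int_{\mathcal B}F\,dx=\int\beta F\,dx$.
\end{proposition}

We also use \emph{smoothing}: a Borel function on $\X$ with values in a compact convex set is an almost everywhere limit of continuous functions with values in that set. To see this, extend it outside $\X$ by a point of the set, average over small balls, and apply the Lebesgue differentiation theorem.

Finally, with $S=\sigma_1+\sigma_2$ and $\alpha=\sigma_1/S$, direct calculation gives
\begin{equation}\label{eq:neyman}
\frac{\sigma_1^2}v+\frac{\sigma_2^2}{1-v}=S^2+\frac{S^2(v-\alpha)^2}{v(1-v)},\qquad0<v<1 .
\end{equation}

\section{Proof of Lemma~\ref{lem:dual}}\label{app:dual}
Drop the subscript $b$. For $Q=(\xi,q)$, write $I(Q)=I_w(Q,P)$ and $\delta(Q)=\int\delta(q(x))\xi(x)\,dx$. Let $\mathcal Q$ consist of the pairs in which $\xi$ is a continuous positive density and $q$ is Borel with values in some compact subset of the interior of $\Theta^K$.

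\paragraph{The Lagrangian.} For real $\lambda$, the function $\xi_\lambda=\zeta e^{G(\lambda)-h(\cdot,\lambda)}$ is a continuous positive density. For $Q\in\mathcal P\cup\mathcal Q$,
\begin{equation}\label{eq:weak}
I(Q)+\lambda\delta(Q)\ge\KL(\xi\|\zeta)+\int h(x,\lambda)\xi(x)\,dx=\KL(\xi\|\xi_\lambda)+G(\lambda)\ge G(\lambda).
\end{equation}
Thus $I(Q)\ge\sup_{\lambda\ge0}G(\lambda)$ whenever $\delta(Q)\le0$.

The interior of $\Theta^K$ is dense in $\Theta^K$, and $c_P+\lambda\delta$ is uniformly continuous. We can therefore choose $q$ interior and constant on small cubes so that it attains $h(x,\lambda)$ to any prescribed uniform accuracy. Taking $\xi=\xi_\lambda$ shows that
\begin{equation}\label{eq:lagr}
G(\lambda)=\inf_{Q\in\mathcal Q}\{I(Q)+\lambda\delta(Q)\}.
\end{equation}
In particular, $G$ is concave. Also $G(0)=0$, since $h(x,0)=0$.

\paragraph{Convexity.} Take $Q_i=(\xi_i,q_i)\in\mathcal Q$ for $i=0,1$, and $\theta\in(0,1)$. Put $\xi=(1-\theta)\xi_0+\theta\xi_1$, $\beta=\theta\xi_1/\xi$, and $F_i(x)=\big(\delta(q_i(x)),c_P(x,q_i(x))\big)$. By Proposition~\ref{prop:lyap}, some $\mathcal B$ satisfies $\int_{\mathcal B}(F_1-F_0)\xi=\int\beta(F_1-F_0)\xi$. Let $q=q_1$ on $\mathcal B$ and $q=q_0$ elsewhere. Then $Q=(\xi,q)\in\mathcal Q$ and
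\[
\int\big(\delta(q(x)),c_P(x,q(x))\big)\xi(x)\,dx=(1-\theta)\int F_0\xi_0+\theta\int F_1\xi_1 .
\]
Since $\KL(\cdot\|\zeta)$ is convex,
\[
\delta(Q)=(1-\theta)\delta(Q_0)+\theta\delta(Q_1),\qquad I(Q)\le(1-\theta)I(Q_0)+\theta I(Q_1).
\]
Hence $\Phi(z)=\inf\{I(Q):Q\in\mathcal Q,\ \delta(Q)=z\}$ is convex and nonnegative. Constant functions $q$ show that it is finite near zero. It therefore has a subgradient $-\lambda$ at zero, and \eqref{eq:lagr} gives $G(\lambda)\ge\Phi(0)\ge0$. Taking $Q=P$ in \eqref{eq:weak} gives $\lambda\delta(P)\ge G(\lambda)$. As $\delta(P)>0$, we have $\lambda\ge0$. Thus $\Phi(0)\le\sup_{\lambda\ge0}G(\lambda)$.

\paragraph{Continuous alternatives.} Take $(\xi,q)\in\mathcal Q$ with $\delta(\xi,q)=0$ and $I(\xi,q)$ close to $\Phi(0)$. The values of $q$ lie in a compact convex subset of the interior. Smoothing gives continuous $q_n$ with values in that subset. By dominated convergence, $\delta(\xi,q_n)\to0$ and $I(\xi,q_n)\to I(\xi,q)$. Because $\sigma$ is bounded below, replacing $q_n^b$ by $q_n^b+t_n\be$ for suitable $t_n\to0$ restores $\delta=0$. For large $n$, the result is an interior model, and $I$ has changed by $o(1)$. This proves the lemma. \qed

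\section{Proofs of the Lower Bounds}\label{app:lower}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $b\ne a^*$ and an interior $Q$ with $\mu^b(Q)=\mu^{a^*}(Q)$. Shift the arms by small multiples of $\be$ to obtain $Q'$ with distinct marginal means and $\mu^b(Q')>\mu^{a^*}(Q')$. By consistency, $\PP_{Q'}(\widehat a_T\ne a^*)\to1$. The strategy follows $w$, so the left side of Proposition~\ref{prop:com} for $Q'$ equals $TI_w(Q',P)+o(T)$. Hence $\Ru(P)\le I_w(Q',P)$. Let the shifts tend to zero, minimize over $Q$ and $b$, and apply Lemma~\ref{lem:dual}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower2}]
Assume $a^*(P)=1$, and fix an interior $Q=(\xi,q)$ with zero gap. By Lemma~\ref{lem:dual}, it suffices to prove $\Ru(P)\le I_{w^*}(Q,P)$. Below, $\tau$ and $\sigma_a$ refer to $Q$.

\emph{A limiting allocation.} Obtain $Q_n$ from $Q$ by adding $\be/n$ to $q^2$. For large $n$, small-gap optimality gives $\Rl(Q_n)>0$, so $\PP_{Q_n}(\widehat a_T=2)\to1$. Put
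\[
\kappa_{n,T}(x)=\frac1T\sum_t\PP_{Q_n}(A_t=1\mid X_t=x).
\]
Fix a sequence of budgets along which the limit superior defining $\Ru(P)$ is attained. The $[0,1]$-valued functions form a weakly sequentially compact subset of $L^2(\X)$. For each large $n$, choose a subsequence of these budgets along which $\kappa_{n,T}\to\kappa_n$ weakly. Then choose a subsequence of $n$ along which $\kappa_n\to\kappa^1$ weakly, and put $\kappa^2=1-\kappa^1$. For any $P'=(\zeta',p')$ with unique best arm 1, define
\[
J(P')=\KL(\xi\|\zeta')+\E_Q\Big[\sum_a\kappa^a(X)D(q^a(X),p'^a(X))\Big].
\]
Apply Proposition~\ref{prop:com} to $Q_n$, $P'$ and $\{\widehat a_T=2\}$, and pass to the limit along these subsequences. This gives
\begin{equation}\label{eq:J}
\Rl(P')\le J(P')\ \text{ for every such }P',\qquad\Ru(P)\le J(P).
\end{equation}

\emph{The limit is the Neyman allocation.} Take continuous positive functions $\varphi_1,\varphi_2$. For small $t>0$, let $P_t$ have context density proportional to $\xi e^{t\tau}$ and parameters $(q^1+t\varphi_1\be,\ q^2-t\varphi_2\be)$. Since $\E_Q[\tau]=0$, Taylor expansion gives
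\begin{align*}
\mu^1(P_t)-\mu^2(P_t)&=tN_1+O(t^2),&N_1&=\E_Q\Big[\tau^2+\sum_a\varphi_a\sigma_a^2\Big]>0,\\
J(P_t)&=t^2N_2/2+O(t^3),&N_2&=\E_Q\Big[\tau^2+\sum_a\kappa^a\varphi_a^2\sigma_a^2\Big].
\end{align*}
Small-gap optimality and \eqref{eq:J} imply $V(Q)N_2\ge N_1^2$. Hence $V(Q)\ge N_1^2/N_2\ge2N_1-N_2$, that is,
\[
\E_Q[(\sigma_1+\sigma_2)^2]\ge\sum_a\E_Q\big[\sigma_a^2(2\varphi_a-\kappa^a\varphi_a^2)\big].
\]
By smoothing, this also holds for $\varphi_a=1/(\kappa^a+\varepsilon)$ with $\varepsilon>0$. For this choice, $2\varphi_a-\kappa^a\varphi_a^2\ge\varphi_a$. Letting $\varepsilon\downarrow0$ gives
\[
\E_Q[(\sigma_1+\sigma_2)^2]\ge\E_Q[\sigma_1^2/\kappa^1+\sigma_2^2/\kappa^2].
\]
By \eqref{eq:neyman}, $\kappa^1=\sigma_1/(\sigma_1+\sigma_2)$ almost everywhere. Thus $J(P)=I_{w^*}(Q,P)$, and \eqref{eq:J} completes the proof.
\end{proof}

\section{Proof of Proposition~\ref{prop:nocontext}}\label{app:nocontext}
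Take $p=(0.6,0.4)$, and write $c(u)=\sum_aw^*(a|u)D(u^a,p^a)$. At ties the weights are $1/2$, so $c$ is bounded below there by a positive constant independent of $\epsilon$. In contrast, $c(\epsilon,0.4)\to0$. For small $\epsilon$, a minimizer $q$ of $c$ over $\{u^1\le u^2\}$ therefore has $q^1<q^2$.

Both coordinates of $q$ differ from those of $p$. Indeed, if $q^2=p^2$, then $q^1\ne p^1$ and
\[
\frac{\partial c}{\partial u^2}(q)=D(q^1,p^1)\,\frac{\partial w^*(1|u)}{\partial u^2}\Big|_{u=q}\ne0,
\]
because $p^2\ne1/2$. The coordinate $u^2$ can move in either direction, so this contradicts minimality. The case $q^1=p^1$ is symmetric. Thus $D_0=\min_aD(q^a,p^a)>0$.

Suppose that a strategy follows $w^*$ and has $\Rl(q)\ge\widetilde\Gamma(q)$. Since $\widetilde\Gamma(q)>0$, we can choose $\theta\in(0,1)$ with $\theta\log(1/\epsilon)<\widetilde\Gamma(q)$. Let $n=\lfloor\theta T\rfloor$, and let $\PP'$ generate outcomes from $q$ in the first $T-n$ rounds and from $p$ afterwards. Its likelihood ratio with respect to $\PP_q$ is at most $\epsilon^{-n}$, so $\PP'(\widehat a_T=1)\to0$. Moreover,
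\[
\KL(\PP'\|\PP_p)=\sum_{t\le T-n}\E_q[D(q^{A_t},p^{A_t})]\le Tc(q)+o(T)-nD_0 .
\]
The data processing inequality for the event $\{\widehat a_T=2\}$ gives $\Ru(p)\le c(q)-\theta D_0<\widetilde\Gamma(p)$. \qed

\section{Proof of Theorem~\ref{thm:quartic}}\label{app:quartic}
Assume that arm 1 is best, and drop the subscript $b=2$. We first work at a fixed context, which we suppress. All remainders are uniform in the context and the model. Put $S=\sigma_1+\sigma_2$, $\alpha=\sigma_1/S$, $\bar\gamma=\gamma_1+\gamma_2$ and $\beta=S^2\sigma_1\sigma_2\bar\gamma^2$, so that $B=\E_P[\beta]$. Define
\[
F(v,u)=vD(u^1,p^1)+(1-v)D(u^2,p^2)+\lambda\delta(u),\qquad H(v)=\min_{u\in\Theta^2}F(v,u).
\]
The function $H$ is concave. It is the value of $h$ for the static allocation $v$.

\paragraph{Static allocations.} Let $v$ range over a compact subinterval of $(0,1)$ whose interior contains all values of $w^*(1|\cdot)$. For small $\lambda>0$, the point $u(v)=\big(p^1-\lambda\be/v,\ p^2+\lambda\be/(1-v)\big)$ lies in $\Theta^2$. By \eqref{eq:tilt},
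\begin{equation}\label{eq:F}
F(v,u)=H(v)+vD(u^1,u^1(v))+(1-v)D(u^2,u^2(v)),
\end{equation}
where $H(v)=-v\{\Lambda(u^1(v))-\Lambda(p^1)\}-(1-v)\{\Lambda(u^2(v))-\Lambda(p^2)\}$. Taylor's formula with integral remainder gives
\[
H(v)=\lambda\tau-\frac{\lambda^2}2\Big(\frac{\sigma_1^2}v+\frac{\sigma_2^2}{1-v}\Big)+\frac{\lambda^3}6\Big(\frac{\gamma_1\sigma_1^3}{v^2}-\frac{\gamma_2\sigma_2^3}{(1-v)^2}\Big)+\lambda^4r(v,\lambda),
\]
with $r$ bounded and Lipschitz in $v$. The derivative of the cubic term at $v=\alpha$ is $-\lambda^3S^3\bar\gamma/3$. Set $v_z=\alpha-\lambda S\alpha(1-\alpha)z$. Using \eqref{eq:neyman}, we obtain, uniformly for bounded $z$,
\begin{equation}\label{eq:Hz}
H(v_z)=H(\alpha)+\lambda^4S^2\sigma_1\sigma_2\Big(\frac{\bar\gamma z}3-\frac{z^2}2\Big)+O(\lambda^5).
\end{equation}
For a large fixed $z_0$ and small $\lambda$, both $H(v_{z_0})$ and $H(v_{-z_0})$ are below $H(\alpha)$. By concavity, the maximum of $H$ over $(0,1)$ lies between these two points. Hence
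\begin{equation}\label{eq:or}
\sup_{0<v<1}H(v)=H(\alpha)+\lambda^4\beta/18+O(\lambda^5).
\end{equation}
This value is attained up to $O(\lambda^5)$ by $v_{\bar\gamma/3}$, which is continuous in the context.

\paragraph{The estimated allocation.} For $w^*$, the value of $h$ is $h^*=\min_uF(w^*(1|u),u)$. Since $\frac{d}{dt}\log\sigma(p^a+t\be)|_{t=0}=\gamma_a\sigma_a/2$,
\begin{equation}\label{eq:shift}
u=u(\alpha)+O(\lambda^2)\quad\Longrightarrow\quad w^*(1|u)=v_{\bar\gamma/2}+O(\lambda^2).
\end{equation}
We also have $|u(v)-u(v')|\le C\lambda|v-v'|$.

For an upper bound, take $u=u(v_{\bar\gamma/2})$ and $v'=w^*(1|u)$. By \eqref{eq:shift}, $v'=v_{\bar\gamma/2}+O(\lambda^2)$, so $|u-u(v')|=O(\lambda^3)$. Equations \eqref{eq:F} and \eqref{eq:Hz} give
\[
h^*\le H(v')+O(\lambda^6)=H(\alpha)+\lambda^4\beta/24+O(\lambda^5).
\]

For a lower bound, let $\widehat u$ be a minimizer and $\widehat v=w^*(1|\widehat u)$. By \eqref{eq:near}, $\widehat v=\alpha+O(\lambda)$, so $H(\widehat v)=H(\alpha)+O(\lambda^4)$. The upper bound and \eqref{eq:F} then imply $|\widehat u-u(\widehat v)|^2=O(\lambda^4)$. Thus $\widehat u=u(\alpha)+O(\lambda^2)$, and \eqref{eq:shift} applies to $\widehat u$. Since $h^*\ge H(\widehat v)$, equation \eqref{eq:Hz} yields
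\begin{equation}\label{eq:est}
h^*=H(\alpha)+\lambda^4\beta/24+O(\lambda^5).
\end{equation}

\paragraph{The exponents.} Let $G^{\mathrm{true}}$, $G^*$ and $G^v$ be the function $G$ for the true Neyman allocation, for $w^*$, and for a static $v$. Then $G^{\mathrm{true}}(\lambda)=\lambda\Delta-\lambda^2V/2+O(\lambda^3)$. Equations \eqref{eq:or} and \eqref{eq:est} give
\[
G^*=G^{\mathrm{true}}+\lambda^4B/24+O(\lambda^5),\qquad\sup_vG^v=G^{\mathrm{true}}+\lambda^4B/18+O(\lambda^5).
\]
Each of $G^{\mathrm{true}}$, $G^*$ and $G^v$ is concave and vanishes at zero. For small $\Delta$, all are negative at $4\Delta/V$. All suprema over $\lambda$ may therefore be restricted to $[0,4\Delta/V]$. On this interval, for $\theta\in\{0,1/24,1/18\}$,
\[
G^{\mathrm{true}}(\lambda)+\theta B\lambda^4=\frac{\Delta^2}{2V}-\frac V2\Big(\lambda-\frac\Delta V\Big)^2+O(\Delta^3).
\]
Every maximizer $\lambda_\theta$ is thus $\Delta/V+O(\Delta^{3/2})$. The maximum for $\theta$ exceeds the maximum for $0$ by an amount between $\theta B\lambda_0^4$ and $\theta B\lambda_\theta^4$. Both equal $\theta B\Delta^4/V^4+O(\Delta^{9/2})$. \qed

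\section{Proof of Theorem~\ref{thm:floor}}\label{app:floor}
Index Bernoulli laws by their means, and write $h^\epsilon$ and $G^\epsilon$ for $h_2$ and $G_2$. Let $\psi(x,z)$ be the minimum inside the expectation in the theorem. We first show that, for fixed $x$ and $z\ge0$,
\begin{equation}\label{eq:psi}
h^\epsilon(x,z\sqrt\epsilon)/\sqrt\epsilon\longrightarrow\psi(x,z).
\end{equation}
The test points $(\pi_1,\pi_2)$, $(\epsilon,\pi_2)$ and $(\pi_1,1-\epsilon)$ give the three terms of $\psi$ in the limit. Hence the limit superior is at most $\psi$.

For the other direction, let $u_\epsilon$ be minimizers. Comparison with $(\pi_1,\pi_2)$ gives $c_P(x,u_\epsilon)\le2z\sqrt\epsilon$. From any sequence $\epsilon\to0$, pass to a subsequence on which $u_\epsilon\to u_0\in[0,1]^2$ and one fixed arm has weight at least $1/2$. Suppose that it is arm 2. Then $u_0^2=\pi_2$, and there are two cases.
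\begin{itemize}
\item If $u_0^1\ge\pi_1$, dropping $c_P\ge0$ shows that the limit inferior in \eqref{eq:psi} is at least $z(\pi_1-\pi_2)$.
\item If $u_0^1<\pi_1$, then $c_P\to0$ forces $w^*(1|u_\epsilon)\to0$, so $u_0^1=0$. Since $\sigma(u_\epsilon^1)\ge\sqrt{\epsilon(1-\epsilon)}$, we have $\liminf w^*(1|u_\epsilon)/\sqrt\epsilon\ge1/\sqrt{\pi_2(1-\pi_2)}$. Also $D(u_\epsilon^1,\pi_1)\to-\log(1-\pi_1)$. The limit inferior is therefore at least $L_1-z\pi_2$.
\end{itemize}
If arm 1 has weight at least $1/2$, the same argument gives either $z(\pi_1-\pi_2)$ or $L_2-z(1-\pi_1)$. This proves \eqref{eq:psi}.

Since $|h^\epsilon(x,\lambda)|\le\lambda$, dominated convergence gives $G^\epsilon(z\sqrt\epsilon)/\sqrt\epsilon\to\E_P[\psi(X,z)]$. As functions of $z$, the left sides are concave, $1$-Lipschitz, and zero at zero. The convergence is therefore uniform on compact sets. The limit is negative for large $z$, so concavity confines the maximizers to a fixed compact set, and the maxima converge. The limit equals $z\Delta$ for small $z$, so its maximum is positive.

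For constant means, the first term of $\psi$ increases in $z$ and the other two decrease. The first crossing is at $z=\min\{L_1/\pi_1,\ L_2/(1-\pi_2)\}$, which gives the stated value.

Finally, suppose that one strategy is small-gap optimal for every $\epsilon$. Theorem~\ref{thm:lower2} gives $\Ru(P)\le\Gamma^\epsilon(P)\to0$ at every Bernoulli model with best arm 1. This contradicts small-gap optimality for any fixed $\epsilon$. \qed

\end{document}
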